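\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\title{Shill Bidding Can Be Necessary for Optimal Revenue\\ in Public Standing-Bid Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
An equilibrium with shill bids can earn more than every shill-proof equilibrium of every auction in the same format. We prove this for standing-bid auctions, in which each position acts at most once, in public, and the last position to bid wins at its bid. Shills know which positions are real, as in the model of Komo, Kominers, and Roughgarden. For every $n\ge3$ and every participation probability in $(0,1)$, we construct a strictly regular distribution for which a pure equilibrium with $n$ positions and shill bids earns Myerson's optimal revenue. Pure shill-proof equilibria of deterministic standing-bid auctions are bounded away from that revenue. We then consider three positions in a fixed order, allowing mixed strategies and a public lottery after the first action. There, shill-proofness strictly lowers attainable revenue for every strictly regular distribution with an atom at zero and a positive continuous density on $[0,1]$.
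\end{abstract}

\section*{Overview}
Marsh \cite{Marsh} constructs a public auction with one shill-proof equilibrium and one equilibrium in which a shill's bid signals that a later position is real. The second earns more, but neither is optimal. We ask whether a designer who can choose the auction ever needs this signal. If every gain from it could be recovered by a better shill-proof auction of the same kind, the designer could impose the shill-proofness condition of Komo, Kominers, and Roughgarden (KKR) \cite{KKR} at no cost.

The signal can be indispensable. A bidder who acts once fixes a price before seeing the later competition. A seller who knows that this competition is strong is therefore underpaid, and is tempted to place a high shill bid that excludes real buyers. We give that seller a less harmful action. It raises the next bidder's estimate of competition and also raises the price faced by the competitor. The two changes offset, so the next bidder's own prices stay the same. A seller who lacks that competitor gains nothing by imitation.

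Let $R^*$ be Myerson's optimal revenue, the expectation of the largest nonnegative virtual value among real bidders, taken as zero if there is none. Standing-bid auctions are defined in Section~\ref{sec:auction} and include Marsh's example.

\begin{proposition}\label{prop:finite}
For every number of positions $n\ge3$ and participation probability $p\in(0,1)$, there are a strictly regular distribution on five values and a constant $\gamma>0$ with the following properties.
\begin{enumerate}
\item[(a)] A deterministic standing-bid auction has a pure equilibrium with revenue $R^*$. A shill in position~1 bids exactly when positions~2 and~3 are both real, and then strictly prefers to do so. All other shills pass. KKR's individual rationality, ex post monotonicity, and pruning conditions hold. Multiplying all prices by $1-\varepsilon$, for small $\varepsilon>0$, preserves the equilibrium and makes every real decision strict.
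\item[(b)] Every pure shill-proof equilibrium of every deterministic standing-bid auction earns at most $R^*-\gamma$.
\end{enumerate}
\end{proposition}

The second result shows that the loss does not depend on a specially chosen distribution.

\begin{proposition}\label{prop:smooth}
Let $n=3$ and $p\in(0,1)$. Suppose values have an atom at zero and otherwise a positive continuous density on $[0,1]$ with strictly increasing virtual value. Consider standing-bid auctions in the order $1,2,3$, allowing mixed strategies and a public lottery after the first action. Let $R_{\rm sp}$ be the supremum of revenue over their shill-proof equilibria. Then one of these auctions has an equilibrium with revenue strictly above $R_{\rm sp}$. In it, a first shill who knows that both later positions are real strictly prefers an action that no real bidder takes.
\end{proposition}

Sections~\ref{sec:auction}--\ref{sec:verify} prove Proposition~\ref{prop:finite}. Section~\ref{sec:smooth} proves Proposition~\ref{prop:smooth}.

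\section{The auction}\label{sec:auction}
There is one item. Each of $n$ positions is real with probability $p$, independently, and is otherwise a shill. Real bidders have i.i.d.\ private values and quasilinear utility. Shills know the set of real positions but not their values, and maximize expected payments by real bidders. An \emph{equilibrium} is a perfect Bayesian equilibrium in which no real bidder pays more than its value. It is \emph{shill-proof}, in KKR's weak sense, if each shill follows the complete strategy of a real bidder with value zero in its position.

In a \emph{standing-bid auction}, positions are called one at a time, each at most once, and all actions are public. A called position passes or selects a bid from a menu. A bid carries a positive price and makes that position the holder, replacing any earlier holder. When the auction stops, the holder wins and pays that price. The menus, the order of calls, and the stopping rule may depend on the history. This format is forced by shill-proofness and the other properties of Marsh's example.

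\begin{lemma}\label{lem:format}
Consider a finite, deterministic, public auction in which each position acts at most once, only the winner pays, and winning prices are positive. Suppose values have finite support including zero. Fix a pure shill-proof equilibrium in which all real decisions are strict. Deleting the actions that no real type uses leaves a standing-bid auction.
\end{lemma}
\begin{proof}
Every remaining history has positive probability. Value zero therefore gets negative utility from any action after which it can win, and zero from any other. By individual rationality and strictness, each node has exactly one action of the second kind. Call it a pass. Individual rationality also prevents an uncalled position from winning.

Suppose position $j$ has acted and can still win at some history. If $j$ is the only real position, the shills can obtain positive revenue from that history. Passing is optimal for them, so $j$ must win if everyone passes from there. Hence at most one position that has acted can still win at any history. An action other than a pass thus eliminates all earlier positions. The position taking it wins exactly when everyone called afterward passes, which also fixes its price.
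\end{proof}

\paragraph{Values.}
Fix $\theta$ with
\begin{equation}\label{eq:theta}
(n-3)(1-p)+\frac{1-p}{2-p}<\theta<(n-2)(1-p),
\end{equation}
and let $g>0$ be sufficiently small. Constants in $O(\cdot)$ depend only on $n,p,\theta$. The values $0=v_0<v_1<\dots<v_4$ have probabilities $f_k$ and tails $s_k=\sum_{i\ge k}f_i$, with $s_5=0$. Put $\beta=1-f_0-g$ and
\[
(s_1,s_2,s_3,s_4)=(g+\beta,\ g+g\beta,\ g+g^2\beta,\ g).
\]
Define
\[
q_0=\frac{p^2f_0}{pf_0+(1-p)^2},\qquad q_1=\frac{pf_1+1-p}{f_1+1-p},
\]
and choose $f_0$ so that
\begin{equation}\label{eq:balance}
g\,(1/q_0-g)=1/q_1-g.
\end{equation}
To see that this is possible, set $f_0=\kappa g$ and let $g\to0$. The two sides tend to $(1-p)^2/(p^2\kappa)$ and $2-p$. For small $g$, the intermediate value theorem gives a solution with $\kappa$ in a fixed compact subinterval of $(0,\infty)$. Thus $f_0=O(g)$, $f_1=1-O(g)$, and $q_1=1/(2-p)+O(g)$.

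Finally, define the values through their virtual values:
\[
(\varphi_1,\varphi_2,\varphi_3,\varphi_4)=(\theta g,\ \sqrt g,\ 2\sqrt g,\ 1/g),
\qquad v_ks_k=\sum_{i\ge k}f_i\varphi_i\quad(1\le k\le4).
\]
This is equivalent to the usual formula $\varphi_k=v_k-(v_{k+1}-v_k)s_{k+1}/f_k$, with $\varphi_4=v_4$. It gives
\begin{equation}\label{eq:values}
v_1=1+O(g),\quad v_2=\frac1{2g}+O(1),\quad v_3=\frac1g-1+O(g),\quad v_4=\frac1g.
\end{equation}
The values increase, and $\varphi_0<0<\varphi_1<\dots<\varphi_4$, which is strict regularity.

\paragraph{Rules.}
Positions act in the order $1,\dots,n$. Each faces a \emph{cutoff} $r\in\{1,2,3,4\}$, initially $1$. The available bids have labels $b=\min(k,3)$ for $r\le k\le4$. Under the ordinary rule, bid $b$ sets the cutoff to $b+1$ and a pass leaves it unchanged. There are two exceptions.
\begin{itemize}
\item Bid $1$ by position~1 leaves the cutoff at $1$.
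\item If position~1 passes and position~2 bids $b\in\{1,2\}$, then position~3 faces cutoff $b$. If position~3 then passes, the cutoff rises to $b+1$.
\end{itemize}
Prices are specified after the beliefs on which they depend.

\section{An optimal equilibrium}
A real bidder with value $v_k$ facing cutoff $r$ passes if $k<r$ and otherwise bids $\min(k,3)$. A shill in position~1 bids $1$ if positions~2 and~3 are both real. In every other case, and at every history, shills pass. This is Marsh's signaling strategy.

\paragraph{Beliefs.}
Bayes' rule applies at all information sets of real bidders. The first shill's action depends only on positions~2 and~3. Hence the only belief about later membership that departs from the prior is position~2's belief about position~3.

Condition on position~2 being real. A first pass comes from a real bidder with probability $pf_0$, and from a shill with probability $(1-p)^2$. In the latter case position~3 is a shill. A first bid of $1$ comes from a real bidder with probability $pf_1$, and from a shill with probability $(1-p)p$. In the latter case position~3 is real. The resulting beliefs are $q_0$ and $q_1$. Position~2 therefore assigns the following probabilities to a pass by position~3.
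\begin{center}
\begin{tabular}{@{}lccc@{}}
\toprule
First action & Position~2 bids $1$ & Bids $2$ & Bids $3$\\
\midrule
Pass & $1-q_0s_1$ & $1-q_0s_2$ & $1-q_0g$\\
Bid $1$ & $1-q_1s_2$ & $1-q_1s_3$ & $1-q_1g$\\
\bottomrule
\end{tabular}
\end{center}
The rows are proportional. Indeed, for $b=1,2$, equation~\eqref{eq:balance} gives
\[
\frac{1-q_0s_b}{1-q_0g}=1-\frac{s_b-g}{1/q_0-g}
=1-\frac{s_{b+1}-g}{1/q_1-g}=\frac{1-q_1s_{b+1}}{1-q_1g}.
\]
The probability of winning with bid $b$ is the table entry times $(1-ps_{b+1})^{n-3}$, so the two vectors of winning probabilities are also proportional.

\paragraph{Prices.}
At a given history, let $x_k$ be the probability that the acting real bidder wins with the action prescribed for $v_k$. If that action is a bid, its price is
\begin{equation}\label{eq:price}
t_k(x)=v_k-\sum_{1\le i<k}(v_{i+1}-v_i)\frac{x_i}{x_k}.
\end{equation}
Values with equal winning probabilities receive equal prices, so this is well defined. All bids of the last position have the same price, and we merge them into one action. Formula~\eqref{eq:price} depends only on ratios. Consequently, position~2 has the same prices after a first pass and after a first bid of $1$.

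\section{Verification}\label{sec:verify}
\subsection{Real bidders}
We use the discrete form of Myerson's lemma \cite{Myerson,Elkind}. When value zero neither wins nor pays, incentive compatibility requires $x$ to be nondecreasing and each price to be at most $t_k(x)$. If $x$ is nondecreasing, the prices $t_k(x)$ are incentive compatible. Whenever the values with $x_k>0$ form an upper set, summation by parts gives
\begin{equation}\label{eq:myerson}
\sum_k f_kx_kt_k(x)=\sum_k f_kx_k\varphi_k.
\end{equation}

In our auction, higher bids win with strictly higher probability, so the real strategies are best responses. The only ties are between a prescribed bid and the next lower action. Multiplying prices by $1-\varepsilon$ breaks these ties toward the prescribed bid, which has the larger expected payment. For small $\varepsilon$ it preserves all strict comparisons. It also scales every shill payoff by the same factor.

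A real holder with value $v_k$ leaves cutoff $k$ or $k+1$. It is displaced by every higher value and by no lower value. On the equilibrium path, the cutoff is $1$ until a real bidder bids. Thus a real bidder of highest value wins whenever that value is positive. By \eqref{eq:myerson}, revenue is $R^*$.

\subsection{Shills}
Suppose a shill knows that the later real positions form the set $T$, and that later shills pass. Consider a member of $T$ at its turn. If it bids with value $v_k$, let $\alpha_{\ell k}$ be the probability that a later position $\ell$, if real, bids when everyone in between has passed. Let $p_\ell$ be the bidder's belief that $\ell$ is real. The bidder and the shill assign it the winning probabilities
\[
x_k=\prod_\ell(1-p_\ell\alpha_{\ell k}),\qquad y_k=\prod_{\ell\in T}(1-\alpha_{\ell k}),
\]
where both products run over positions that have not yet acted. Apply \eqref{eq:myerson} to $y$. At prices $t_k(x)$, the shill expects this bidder to pay its virtual surplus $\sum_kf_ky_k\varphi_k$ less the \emph{discount}
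\begin{equation}\label{eq:discount}
\Delta=\sum_{i<k}f_k(v_{i+1}-v_i)\,y_k\left(\frac{x_i}{x_k}-\frac{y_i}{y_k}\right).
\end{equation}
Here $i$ and $k$ range over the values that bid.

By \eqref{eq:values}, the weight $f_k(v_{i+1}-v_i)$ is $\frac12+O(g)$ for $(i,k)=(1,2),(1,4),(2,4)$, and is $O(g)$ otherwise. If every $\alpha_{\ell k}$ is $O(g)$, then $y_k=1-O(g)$ and the bracket in \eqref{eq:discount} equals $d_{ik}+O(g^2)$, where
\[
d_{ik}=\sum_\ell\bigl(\mathbf 1\{\ell\in T\}-p_\ell\bigr)(\alpha_{\ell i}-\alpha_{\ell k}).
\]
Since $d_{12}+d_{24}=d_{14}$, in that case
\begin{equation}\label{eq:estimate}
\Delta=O(g^2)+
\begin{cases}
d_{14}&\text{if the lowest bidding value is }v_1,\\
d_{24}/2&\text{if it is }v_2,\\
0&\text{otherwise.}
\end{cases}
\end{equation}

Let $\Pi_T(r)$ be the expected payment from $T\subseteq\{2,\dots,n\}$ when its first member faces cutoff $r$, the ordinary rule applies, and all other remaining positions pass. Position~2 never faces cutoff $2$; for that case, define its prices using the prior.

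\begin{lemma}\label{lem:chain}
For nonempty $T$, we have $\Pi_T(1)>\Pi_T(2)>\Pi_T(3)>\Pi_T(4)$, and each equals $|T|+O(g)$.
\end{lemma}
\begin{proof}
Virtual surplus at cutoff $4$ is $(1-(1-g)^{|T|})/g=|T|+O(g)$. Lowering the cutoff from $r+1$ to $r$ adds $\varphi_r$ times the probability that the highest value in $T$ is $v_r$. This addition is positive for $r=3$, is $|T|g^{3/2}(1+O(g))$ for $r=2$, and is $\theta g+O(g^2)$ for $r=1$.

The ordinary rule has $(\alpha_{\ell1},\dots,\alpha_{\ell4})=(s_2,s_3,s_4,s_4)$. Discounts vanish at cutoffs $3$ and $4$, where only one bid is available. At cutoff $2$ they are $O(g^2)$ by \eqref{eq:estimate}. At cutoff $1$, the first member's discount is at most
\[
\bigl[(1-q_1)+(n-3)(1-p)\bigr]g+O(g^2).
\]
Each other member faces cutoff $1$ with probability $O(g)$, so its expected discount is $O(g^2)$. All discounts are $O(g)$ in absolute value. The left inequality in \eqref{eq:theta} completes the proof.
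\end{proof}

The second exception differs from the ordinary rule at cutoff $b$ only by raising the cutoff after position~3 passes. By Lemma~\ref{lem:chain}, it yields at most $\Pi_T(b)\le\Pi_T(1)$ from any nonempty $T\subseteq\{3,\dots,n\}$.

Now consider a shill after position~1, assuming that subsequent shills pass. A bid forfeits any payment from the current holder. It also either leaves a cutoff at least as high as a pass would, or replaces cutoff $1$ by the second exception. Neither change raises later payments. Backward induction shows that passing is optimal at every such history, including against joint deviations.

For the first shill, all actions earn zero if $T$ is empty. Otherwise bids $1,2,3$ earn $\Pi_T(1),\Pi_T(3),\Pi_T(4)$, so bid $1$ is the best bid. If position~2 or position~3 is a shill, passing produces exactly the same real payments as bid $1$. This uses the equality of position~2's prices.

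Suppose both are real and the first shill passes. Position~2's prices are $O(1)$, because
\[
t_k-v_1=\sum_{1\le i<k}(v_{i+1}-v_i)(1-x_i/x_k)=O(1/g)\,O(g).
\]
It wins only if its value exceeds $v_1$ or position~3 has value zero, an event of probability $O(g)$. The remaining positions pay at most $\Pi_{T\setminus\{2\}}(1)$. Passing therefore earns at most $|T|-1+O(g)$, and bid $1$ is strictly better.

\subsection{KKR's conditions}
\paragraph{Individual rationality and pruning.}
At cutoff $r$, a bidding value $v_k$ has a price in $[v_r,v_k]$. Every action is used by some real type, so every terminal history occurs with all positions real. Each node offers a pass and a bid. With later values set to zero, the acting bidder loses at value zero and wins at value $v_4$.

\paragraph{Ex post monotonicity.}
With all positions real, we must check that a bidder who wins both before and after one value increases does not pay less. Its price is independent of later values and nondecreasing in its own value. Its price is also nondecreasing in its cutoff. For positions $j\ge3$, a higher cutoff deletes terms from the sum in \eqref{eq:price}. Position~2 has a single price list at cutoff $1$, with prices at most $v_3$, and pays $v_r$ at cutoff $r\ge3$.

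It remains to compare cutoffs. If position $i$ has value $v_{k_i}$, put $b_i=\min(k_i,3)$, except that $b_1=0$ when $k_1=1$. Position $j\ge2$ faces cutoff $1+\max_{i<j}b_i$, apart from the second exception. That exception lowers position~3's cutoff only when $k_1=0$, and then its cutoffs for $k_2=0,\dots,4$ are $1,1,2,4,4$. Thus every cutoff is nondecreasing in earlier values. This proves part~(a).

\subsection{Shill-proof auctions}
Take a pure shill-proof equilibrium of any deterministic standing-bid auction, and delete unused bids. Shills pass, and beliefs about uncalled positions equal the prior. Apart from prices, there are only finitely many trees with assignments of values to actions. It suffices to bound revenue away from $R^*$ for each one.

If the tree sometimes fails to allocate to a highest positive value, its expected virtual surplus is below $R^*$, and Myerson's lemma gives the bound. Suppose instead that it always allocates correctly. We show that at prices \eqref{eq:price} the first shill has a strictly profitable deviation when all other positions are real.

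Define $\alpha_{\ell k}$ as above for every uncalled position, setting it to zero if the auction stops before calling $\ell$. Correct allocation requires
\[
\alpha_{\ell k}\in\{s_{k+1},s_k\}.
\]
To see this, give all other uncalled positions value zero. Position $\ell$ must bid with a value above $v_k$ and must pass with a value below it. In particular, $\alpha_{\ell k}$ is nonincreasing in $k$. The ratio $(1-p\alpha)/(1-\alpha)$ increases in $\alpha$, so $x_k/y_k$ is nonincreasing when all uncalled positions are real. Every term of \eqref{eq:discount} is therefore nonnegative.

Put $V=(1-(1-g)^{n-1})/g$. If the first shill passes, virtual surplus is $V+\theta g+O(g^{3/2})$. The next bidder must bid with every positive value. If one of its probabilities $\alpha_{\ell1}$ equals $s_1$, then $y_1=O(g)$, and the $(1,4)$ term of its discount is at least $(1-p)^n/2-O(g)$. Otherwise all $\alpha_{\ell1}$ equal $s_2$, and \eqref{eq:estimate} gives a discount of at least $(n-2)(1-p)g-O(g^2)$. In either case passing earns at most
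\[
V-\bigl[(n-2)(1-p)-\theta\bigr]g+O(g^{3/2}).
\]

Suppose the shill instead imitates value $v_3$. Correct allocation then prevents later values $v_1$ and $v_2$ from bidding, and requires a later value $v_4$ to win whenever one is present. Virtual surplus is at least $V$, and all discounts are $O(g^2)$ by \eqref{eq:estimate}. The deviation earns at least $V-O(g^2)$. By the right inequality in \eqref{eq:theta}, it is strictly profitable for small $g$, uniformly over trees.

The deviation remains profitable in a neighborhood of prices \eqref{eq:price}. Incentive compatible prices are at most those prices, and each is paid with positive probability. Prices outside the neighborhood therefore lose a fixed positive amount of revenue. This proves part~(b).

\section{Continuous values}\label{sec:smooth}
Let $F$ have mass $f_0\in(0,1)$ at zero and density $f$ as in Proposition~\ref{prop:smooth}. Write $S=1-F$, $G=1-pS$, and $\varphi(v)=v-S(v)/f(v)$. Thus $G$ is a position's value distribution when shills are recorded as zero. Let $\rho$ be the zero of $\varphi$, and put $\mu=\rho S(\rho)$. A posted price accepted with probability $\alpha\in[0,S(0)]$ earns $P(\alpha)=\alpha S^{-1}(\alpha)$. The function $P$ is continuously differentiable and strictly concave, with $P'(S(v))=\varphi(v)$ and maximum $\mu$.

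Position~1 may now have any set of actions. A public lottery, depending on its action, selects a \emph{table}. A table specifies whether position~1 is the holder, its positive price if so, and standing-bid rules for positions~2 and~3. For position~3 these rules amount to a posted price. All rules and strategies are measurable. In a shill-proof equilibrium, position~2's belief about position~3 is $p$ after every action used by a real first bidder.

\subsection{Shill-proof equilibria}
A \emph{continuation} $C$ is a lottery over tables in which real bidders play optimally under belief $p$ and passing is optimal for later shills. Let $x(C)$ and $z(C)$ be position~1's winning probability and expected payment. Let $W_2(C)$, $W_3(C)$, and $W_{23}(C)$ be the expected payments from the later real positions when these are $\{2\}$, $\{3\}$, and $\{2,3\}$. All three lie in $[0,1]$, and $W_3\le\mu$. Put
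\[
\overline W=(1-p)W_2+pW_{23},\qquad N=p\overline W+p(1-p)W_3.
\]
By Myerson's payment identity, $N$ is the expected virtual surplus of positions~2 and~3.

We may let position~1 report its value and absorb its mixing into the lottery. Shill-proof equilibria then correspond to \emph{admissible} families $(C_v)_{v\in[0,1]}$. In such a family, truthful reporting is optimal for a real first bidder, its price never exceeds its report, and
\begin{equation}\label{eq:admissible}
W_T(C_v)\le W_T(C_0)\qquad\text{for all }v\text{ and }T=2,3,23.
\end{equation}
Revenue is $\int[z(C_v)+N(C_v)]\,dG(v)$.

In any table, position~2 passes below some value $r$ and bids above it. Let $\alpha(v)$ be the probability that a real position~3 displaces the bid of value $v$. By incentive compatibility, up to null sets, $\alpha$ is nonincreasing and the bid's price is
\begin{equation}\label{eq:t}
t(v)=v-\int_r^v\frac{1-p\alpha(s)}{1-p\alpha(v)}\,ds.
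\end{equation}
Call a pair $(r,\alpha)$, with $r\in[0,1]$ and $\alpha:[0,1]\to[0,S(0)]$ nonincreasing, a \emph{schedule}. Assign it the payoffs obtained by offering position~3 the price $\rho$ after a pass:
\[
W_2=\int_r^1tf,\qquad W_{23}=F(r)\mu+\int_r^1\bigl[(1-\alpha)t+P(\alpha)\bigr]f.
\]
The payment identity gives
\begin{equation}\label{eq:average}
\overline W=pF(r)\mu+\int_r^1\bigl[\varphi\,(1-p\alpha)+pP(\alpha)\bigr]f.
\end{equation}
Let $\mathcal W$ be the convex hull of the pairs $(W_2,W_{23})$ of schedules. It is compact by Helly's selection theorem and dominated convergence. Every continuation's pair is coordinatewise at most a point of $\mathcal W$. Pointwise maximization in \eqref{eq:average} shows that the schedule $(\rho,S)$ maximizes $\overline W$. Denote its payoffs by $W_2^*,W_{23}^*,\overline W^*$.

For $m\in[\rho,1]$, let $I_m$ be the table with $r=m$, $\alpha=S$, and price $m$ for position~3 after a pass. Write $t_m$ for its prices \eqref{eq:t}. Later shills optimally pass, since $vS(v)$ decreases on $[\rho,1]$. With position~1 as holder, $I_m$ allocates as Myerson's auction would if position~1 had value $m$. It therefore maximizes $N+\varphi(m)x$ over continuations. The table $I_\rho$ does so with or without a holder. Since $\partial t_m(v)/\partial m=G(m)/G(v)$,
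\begin{equation}\label{eq:single}
\frac{d}{dm}W_2(I_m)=-mf(m)+\int_m^1\frac{G(m)}{G(v)}f(v)\,dv\le-mf(m)+S(m)\le0.
\end{equation}

Define $M_v$ to be $I_\rho$ without a holder for $v\le\rho$. For $v>\rho$, let it be $I_v$ with position~1 holding at price $v-\int_\rho^vG(s)^2\,ds/G(v)^2$. This family is truthful and earns $R^*$ if shills report zero. It satisfies \eqref{eq:admissible} for $T=2$ and $T=3$. The remaining inequality is the obstruction.

\begin{lemma}\label{lem:gap}
$R_{\rm sp}<R^*$.
\end{lemma}
\begin{proof}
We have $W_{23}(I_m)=F(m)mS(m)+\int_m^1[F(v)t_m(v)+vS(v)]f(v)\,dv$. Using $\rho f(\rho)=S(\rho)$, its right derivative at $\rho$ is
\[
G(\rho)\int_\rho^1\left[\frac{F(v)}{G(v)}-\frac{F(\rho)}{G(\rho)}\right]f(v)\,dv>0.
\]
The sign holds because $F/G=F/(1-p+pF)$ is strictly increasing.

Suppose admissible families $(C_v^k)$ have revenues tending to $R^*$. The shortfall is the expected loss of virtual surplus. Along a subsequence, the loss conditional on the first value tends to zero at the atom $0$ and at almost every $m>\rho$. Choose such an $m$ with $W_{23}(I_m)>W_{23}^*$.

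We claim that $W_{23}(C_m^k)\to W_{23}(I_m)$. By Markov's inequality and boundedness, it suffices to treat a sequence of tables whose conditional loss tends to zero. Their winner agrees with the winner in $I_m$ with probability tending to one. Position~3's expected payment equals its virtual surplus, so it converges. Position~2's winning probability converges in $L^1$ to $G(v)\mathbf 1\{v>m\}$. By \eqref{eq:t}, its price converges in measure to $t_m$ on $(m,1]$. Payments are bounded, and the claim follows. The same argument gives $W_{23}(C_0^k)\to W_{23}^*$, contradicting \eqref{eq:admissible}.
\end{proof}

\subsection{The continuation after a zero report}
The next two lemmas identify a direction in which a seller with two real bidders wants the rules changed.

\begin{lemma}\label{lem:schedule}
Let $0\le\tau\le1-p$. Every schedule maximizing $J=\overline W-\tau W_2$ has $0<r<1$, has $\alpha\le S(r)$ on $(r,1]$, and satisfies
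\[
D:=\int_r^1\alpha\,\bigl[t-P'(\alpha)\bigr]f>0.
\]
\end{lemma}
\begin{proof}
Write $J=aW_2+pW_{23}$, where $a=1-p-\tau\ge0$. A schedule with $r=1$ is strictly worse than $(\rho,0)$. If $r=0$, raise it to $\varepsilon$. The excluded values were paying $O(\varepsilon^2)$ in total, and position~3's payment does not fall. Every remaining price rises by at least $(1-p)\varepsilon$. Since $1-\alpha\ge f_0$, this increases $J$. Hence $0<r<1$.

Replace $\alpha$ by $\min(\alpha,S(r))$. On the initial interval where $\alpha$ changes, the new price is $r$. Elsewhere the integral in \eqref{eq:t} weakly increases. Thus $W_2$ does not rise. The integrand in \eqref{eq:average} strictly rises wherever $\alpha$ changes, since $P'(\alpha)\le\varphi(r)<\varphi(v)$ for $\alpha\ge S(r)$ and $v>r$. A maximizer therefore has $\alpha\le S(r)<S(0)$ on $(r,1]$.

We may now replace $\alpha$ by $\lambda\alpha$ on $(r,1]$, for $\lambda$ on either side of $1$, and recompute \eqref{eq:t}. The derivative of the price at $\lambda=1$ is
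\[
\dot t(v)=\frac{p\int_r^v[\alpha(s)-\alpha(v)]\,ds}{(1-p\alpha(v))^2}\ge0.
\]
The first-order condition is $pD=\int_r^1[a+p(1-\alpha)]\,\dot t\,f$. Thus $D>0$ unless $\alpha$ is constant on $(r,1)$.

Suppose it equals a constant $\alpha_0$. Then $t=r$, and $\alpha_0$ maximizes $(1-\alpha)r+P(\alpha)$. Since $P'(0)=1>r$ and $\alpha_0<S(0)$, it is interior and $P'(\alpha_0)=r$. Fix $u\in(r,1)$ and lower $\alpha$ by $\varepsilon$ above $u$. At unchanged prices, the effect on $J$ is $o(\varepsilon)$. But the prices above $u$ rise by $p\varepsilon(u-r)/(1-p\alpha_0+p\varepsilon)$. This increases $J$, a contradiction.
\end{proof}

We implement each such schedule as a table with no holder and with price $\rho$ after position~2 passes. All prices are positive, $W_3=\mu$, and later shills optimally pass.

\begin{lemma}\label{lem:root}
There is a finite lottery $\widehat C$ over maximizers from Lemma~\ref{lem:schedule} such that admissible families with $C_0=\widehat C$ have revenue arbitrarily close to $R_{\rm sp}$.
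\end{lemma}
\begin{proof}
We first show that imposing $W_2(C_0)\le W_2^*$ loses no revenue. Given a continuation $C$, define $C^\circ$ as follows. If $x(C)\ge G(\rho)^2$, use $I_m$ with position~1 as holder, where $G(m)^2=x(C)$. Otherwise use $I_\rho$ and make position~1 the holder with probability $x(C)/G(\rho)^2$. A holder is charged $z(C)/x(C)$. Then $C^\circ$ has the same $x$ and $z$ as $C$. The maximizing property of $I_m$ gives $N(C^\circ)\ge N(C)$, and \eqref{eq:single} gives $W_2(C^\circ)\le W_2^*$.

Suppose an admissible family has $W_2(C_0)>W_2^*$. Since $\overline W\le\overline W^*$, we have $W_{23}(C_v)\le W_{23}(C_0)<W_{23}^*$ for every $v$. Whenever $W_2(C_v)>W_2^*$, mix $C_v$ with $C_v^\circ$ so that $W_2=W_2^*$. The mixture has $W_{23}\le W_{23}^*$, again because $\overline W\le\overline W^*$. At $v=0$ the mixture is $I_\rho$. The new family is admissible and earns at least as much.

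Now take admissible families with revenue tending to $R_{\rm sp}$ whose pairs $w^k=(W_2,W_{23})(C_0^k)$ converge to $w$, with $w_2\le W_2^*$. We find $\widehat w\ge w$ that maximizes some $J$ over $\mathcal W$. If $w_{23}\le W_{23}^*$, take $\widehat w=(W_2^*,W_{23}^*)$ and $\tau=0$. Otherwise take a Pareto maximal $\widehat w\ge w$ in $\mathcal W$, with nonnegative supporting weights $(a,b)\ne(0,0)$. Then $\widehat w_{23}>W_{23}^*$, and
\[
p(\widehat w_{23}-W_{23}^*)\le(1-p)(W_2^*-\widehat w_2),\qquad
a(W_2^*-\widehat w_2)\le b(\widehat w_{23}-W_{23}^*).
\]
These inequalities give $b>0$ and $a/b\le(1-p)/p$. After scaling, $(a,b)=(1-p-\tau,p)$ with $0\le\tau\le1-p$.

In either case $\widehat w$ is the pair of a finite lottery $\widehat C$ over maximizers, and both its coordinates are positive. Choose $c_k\le1$ with $c_k\to1$ and $c_kw^k\le\widehat w$. Replace $C_0^k$ by $\widehat C$. After each positive report $v$, run $C_v^k$ with probability $c_k$ and otherwise stop without a sale. This scales all utilities of a real first bidder by $c_k$ and preserves \eqref{eq:admissible}. The revenues still tend to $R_{\rm sp}$.
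\end{proof}

\subsection{Adding a signal}
Let $d>0$ be the smallest value of $D$ among the tables of $\widehat C$ and the table $I_\rho$, to which Lemma~\ref{lem:schedule} applies with $\tau=0$. For small $\delta>0$, put $\eta=d(1-p)\delta/2$. Choose an admissible family with $C_0=\widehat C$ and revenue at least $R_{\rm sp}-\delta^2$, and form the mixtures
\[
C_v'=(1-\eta)C_v+\eta M_v.
\]
Truthful reporting remains optimal for real bidders. Inequality~\eqref{eq:admissible} holds for $T=2$ and $T=3$, and fails by at most $\eta$ for $T=23$. If shills reported zero, revenue would be at least
\begin{equation}\label{eq:baseline}
R_{\rm sp}+\eta(R^*-R_{\rm sp})-\delta^2.
\end{equation}

Add a first action $\ast$. Real bidders continue to report truthfully. The first shill plays as follows.
\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
Later real positions & First shill's action\\
\midrule
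Neither, or only $3$ & $0$\\
Only $2$ & $0$ with probability $\delta$, and $\ast$ otherwise\\
Both & $\ast$\\
\bottomrule
\end{tabular}
\end{center}
Position~2's belief remains $p$ after a positive report. By Bayes' rule, its beliefs after $\ast$ and $0$ are $p/\lambda_\ast$ and $p/\lambda_0$, where
\[
\lambda_\ast=1-(1-p)\delta,\qquad \lambda_0=1+\frac{(1-p)^2\delta}{pf_0}.
\]
After either action, run $C_0'$ with one change. Following each bid by position~2, adjust position~3's price so that its acceptance probability is $\lambda\alpha$ instead of $\alpha$, using the corresponding $\lambda$. Lemma~\ref{lem:schedule} makes this feasible with positive prices for small $\delta$. Position~2's prices are left unchanged.

Position~2 now wins with probability $1-(p/\lambda)\lambda\alpha=1-p\alpha$, so its strategy remains optimal. Position~1 never wins after $0$ or $\ast$, so its incentives when real are unchanged. Later shills still optimally pass. The payoffs $W_2$ and $W_3$ after both actions equal those of $C_0'$. This verifies the first two rows of the table.

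For the last row, write $h(\lambda)$ for $W_{23}$ after the change. Each table contributes a constant plus $\int_r^1[(1-\lambda\alpha)t+P(\lambda\alpha)]f$. Hence
\[
h(\lambda)=h(1)-\overline D(\lambda-1)+o(|\lambda-1|),\qquad \overline D\ge d,
\]
where $\overline D$ is the average of $D$ under $C_0'$. The error is uniform in $\eta$, since only finitely many fixed tables occur. For small $\delta$, we obtain $h(\lambda_\ast)>h(1)+\eta$ and $h(\lambda_0)<h(1)$. Action $\ast$ is thus strictly better than every report. We have an equilibrium.

Its revenue differs from that of $(C_v')$ with passive shills only when both later positions are real and the first is a shill or has value zero. The difference is
\[
p^2\Bigl[(1-p)\bigl(h(\lambda_\ast)-h(1)\bigr)+pf_0\bigl(h(\lambda_0)-h(1)\bigr)\Bigr]=o(\delta),
\]
because $(1-p)(\lambda_\ast-1)+pf_0(\lambda_0-1)=0$. By \eqref{eq:baseline}, equilibrium revenue is at least
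\[
R_{\rm sp}+\tfrac12d(1-p)(R^*-R_{\rm sp})\,\delta-o(\delta).
\]
Lemma~\ref{lem:gap} makes this larger than $R_{\rm sp}$ for small $\delta$, proving Proposition~\ref{prop:smooth}.

\section{Revenue and interpretation}
Both results compare revenue after real bidders have adjusted to the shills and after the shill-proof auction has been optimized. In the second construction, the signal has no first-order effect on revenue by itself. It shifts revenue toward the state in which a first shill is tempted to exclude buyers, and away from the state in which the first bidder is real and has value zero. That shift permits a better allocation. By Lemma~\ref{lem:format}, the first result also holds within the class of Marsh's example, with deterministic public rules, one action per position, positive prices paid only by the winner, pure strategies, and strict real incentives.

The restriction on format matters. KKR show that optimal revenue and shill-proofness are compatible if bids may be sealed or bidders may act repeatedly \cite{KKR}. Their impossibility result for single-action auctions requires a form of ex post incentive compatibility, whereas our bounds use only Bayesian incentives. In a related model, Zeng proves that equilibrium outcomes with shills can be reproduced without them by a direct auction that conceals the number of bidders \cite{Zeng}. Our results show that no such principle holds within public standing-bid auctions. Graham, Marshall, and Richard \cite{GMR} and Izmalkov \cite{Izmalkov} study how shill bids improve revenue in an English auction with heterogeneous bidders. The closest conceptual precedent is due to Celik and Peters, who show that some outcomes require a mechanism to be rejected in equilibrium because rejection changes beliefs \cite{CelikPeters}.

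We do not determine how large the loss can be. In Proposition~\ref{prop:finite} it is small, since offering $v_4$ to each position in turn is shill-proof and earns $R^*-O(g)$. The optimal equilibrium there breaks value ties according to the history rather than by KKR's fixed priority order, and part~(b) allows the same freedom. Proposition~\ref{prop:smooth} imposes ex post monotonicity on neither side of its comparison. Whether it extends to more positions, or to deterministic rules and pure strategies, remains open.

\end{document}
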